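\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\win}{\operatorname{win}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bP}{\mathbf P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sample Complexity of Broadcasting Quantum Shadows\\
and Multi-Copy Uncloneability of the Haar Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
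\maketitle

\begin{abstract}
A source holds $T$ copies of an unknown $d$-dimensional state of rank at most $r$. It applies an arbitrary channel and sends one quantum register to each of $K$ users, who cannot communicate. Each user must then estimate, to accuracy $\eps$, an observable of operator norm at most one and centered squared Frobenius norm at most $F\in[1,d]$. For one observable per user, constant confidence and $\eps$ below a universal constant, we prove that the optimal number of copies is
\[
T=\Theta\!\left(\min\left\{\frac K{\eps^2},\ \frac{\sqrt{rF}}{\eps},\ \frac{F^{2/3}}{\eps^{4/3}}\right\}+\frac1{\eps^2}\right).
\]
Thus no channel does substantially better than either handing out the copies or measuring all of them. The lower bound extends to many observables and high confidence. As $K\to\infty$ it becomes Svetlichnyy's lower bound for coherent classical shadows.

We also prove that $T$ copies cannot serve $T+1$ users. Encode a bit as the maximally mixed state on a Haar-random half-dimensional subspace or on its complement, with $d$ a power of two. However $T$ such ciphertexts are split among $T+1$ users, who then learn the subspace, they all recover the bit with probability at most $\frac12+O\big(T^{3/4}(\log d/d)^{1/24}\big)$. This gives an unconditional uncloneable bit that is secure against exponentially many ciphertexts. Its key is exponentially long.
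\end{abstract}

\tableofcontents

\section{Introduction}

A classical shadow is produced once, by measuring copies of an unknown state, and can then be given to any number of people who want to predict observables~\cite{HKP}. This reusability is expensive. For states of rank at most $r$, one observable of centered squared Frobenius norm at most $F$, constant confidence and small $\eps$, the best joint measurement uses
\begin{equation}\label{eq:classical}
\Theta\!\left(\min\left\{\frac{\sqrt{rF}}{\eps},\frac{F^{2/3}}{\eps^{4/3}}\right\}+\frac1{\eps^2}\right)
\end{equation}
copies. The upper bound is due to Pelecanos, Spilecki and Wright~\cite{PSW}, and the lower bound to Svetlichnyy~\cite{Sve}. In contrast, one person who keeps the copies until the observable is known needs only $O(1/\eps^2)$ of them.

Suppose that there are $K$ users and that they can store quantum states. A source can give each of them $O(1/\eps^2)$ copies, or it can measure everything and publish the outcome. It can also run an approximate cloner, measure weakly, or spread the copies over entangled registers. The no-cloning theorem does not say whether these options help, since a user never has to recover the state.

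Our first result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) shows that they help by at most a constant factor in the setting of~\eqref{eq:classical}. The cost grows linearly with $K$ until it reaches~\eqref{eq:classical}, and then it stays there. So the lower bound of~\cite{Sve} does not depend on the sketch being classical. It holds as soon as the users outnumber the groups of $1/\eps^2$ copies by a large enough constant factor.

For yes-or-no questions with a certain answer we also determine the leading constant. If $T=o(d^{2/3})$, the best success probability that can be guaranteed to each user is $\frac12+\frac12\min\{1,T/K\}+o(1)$, which is what a lottery for the copies achieves (Corollary~\ref{cor:exact}).

Our second result concerns $T+1$ users who are all asked the \emph{same} question and must all be right. Their errors may be correlated, so a bound on each user's success probability is not enough. For $T=1$ this is the uncloneable bit problem, which was solved in 2026~\cite{BBC,AS,Rag}. Its multi-copy version has been used as an assumption~\cite{BG}, and we know of no earlier unconditional proof for $T\ge2$. Theorem~\ref{thm:clone} shows that Haar-measure encryption, in dimension $d$ a power of two, has advantage $O\big(T^{3/4}(\log d/d)^{1/24}\big)$. On $q$ qubits this is exponentially small in $q$ for as many as $2^{q/20}$ ciphertexts.

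The two proofs use different ideas. For the first, we let every user apply the Petz recovery map. This turns an arbitrary broadcast into a cloner whose outputs have known marginals, and one Casimir computation then bounds the total quantum Fisher information of the users. For the second, we hide a small subspace inside the key. A weighted Cauchy--Schwarz inequality reduces guessing the bit to finding that subspace. A quantum pigeonhole argument then shows that two users would have to own the same copy.

Sections~\ref{sec:notation}--\ref{sec:related} give notation, statements and related work. Section~\ref{sec:strategy} derives the two main theorems from a few propositions, and Section~\ref{sec:discussion} lists what remains open. The later sections and the appendix contain the remaining proofs.

\section{Notation}\label{sec:notation}

Logarithms are natural, and $c,C$ are positive universal constants that may change from line to line. We write $\Gr(R,d)$ for the $R$-dimensional subspaces of $\C^d$, $\Pi_P$ for the projector onto $P$, and $\rho_P=\Pi_P/\dim P$. Operators on one register are extended by the identity on the others.

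If a register $B$ is in state $\sigma_X$ given a classical variable $X$, then $I(X;B)=\E\,D(\sigma_X\|\E\sigma_X)$ is the Holevo information. For a Hermitian $Y$ supported on the support of a state $\sigma$, put $\|Y\|_\sigma=\|\sigma^{-1/4}Y\sigma^{-1/4}\|_F$. The sandwiched R\'enyi divergence increases with its order~\cite{MDSFT}, so
\begin{equation}\label{eq:chi2}
D(\sigma'\|\sigma)\le\log\|\sigma'\|_\sigma^2\le\|\sigma'-\sigma\|_\sigma^2 .
\end{equation}

We use Schur--Weyl duality~\cite{FH}. For a partition $\lambda\vdash T$, let $\Pi_\lambda$ be the isotypic projector and $[\lambda]$ the corresponding representation of $S_T$. The box in row $i$ and column $k$ has content $\operatorname{ct}(\square)=k-i$, so $|\operatorname{ct}(\square)|<T$. If $\dim V=m$, then
\begin{equation}\label{eq:hook}
\Tr\big(\Pi_\lambda\Pi_V^{\otimes T}\big)=\frac{(\dim[\lambda])^2}{T!}\prod_{\square\in\lambda}\big(m+\operatorname{ct}(\square)\big).
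\end{equation}
Let $\omega_{\lambda,V}$ be the state proportional to $\Pi_\lambda\Pi_V^{\otimes T}$. By Schur's lemma, every state on $V^{\otimes T}$ that is invariant under $U(V)$ and $S_T$ is a mixture of these states. For any $T$-qudit state $\omega$ put $\lambda_1(\omega)=\sum_\lambda\lambda_1\Tr(\Pi_\lambda\omega)$. Appendix~\ref{app:row} proves the standard estimate
\begin{equation}\label{eq:row}
\lambda_1(\rho^{\otimes T})\le C\big(\sqrt T+T\|\rho\|_{\op}\big).
\end{equation}

\section{Setup and main results}\label{sec:setup}

As in~\cite{Sve}, $\Obs_d(F)$ consists of the Hermitian $d\times d$ matrices $O$ with $\|O\|_{\op}\le1$ and $\|O-\frac{\Tr O}{d}I\|_F^2\le F$. A \emph{broadcast} is any channel $\Lambda$ from $T$ qudits to registers $B_1,\dots,B_K$ of arbitrary finite dimensions. We write $\Lambda_j$ for its marginal on $B_j$. The users' measurements depend measurably on their queries.

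\begin{definition}[Broadcast shadows]\label{def:protocol}
A $T$-copy protocol for $K$ users applies a broadcast to $\rho^{\otimes T}$. User $j$ then receives $O_1,\dots,O_M\in\Obs_d(F)$, measures $B_j$, and outputs $\widehat o_1,\dots,\widehat o_M$. The protocol succeeds if, for each user, each list and each $\rho$ of rank at most $r$,
\[
\Pr\big[\,|\widehat o_i-\Tr(O_i\rho)|\le\eps\text{ for all }i\,\big]\ge1-\delta .
\]
The broadcast may depend on all the parameters, but not on the lists.
\end{definition}

Put
\[
\ell=\max\Big\{\min\big\{\log(2M),\,d\min\{r,F\}\big\},\ \log\tfrac1\delta\Big\}.
\]

\begin{theorem}[Main lower bound]\label{thm:main}
There are universal constants $c,\eps_0>0$ with the following property. Let $d\ge2$, $1\le r\le d$, $1\le F\le d$, $K,M\ge1$, $0<\delta\le1/3$ and $0<\eps\le\eps_0$. Every successful protocol has
\[
T\ge c\left[\min\left\{\frac{K\ell}{\eps^2},\ \frac{\sqrt{rF\ell}}{\eps},\ \frac{(F\ell)^{2/3}}{\eps^{4/3}}\right\}+\frac{\ell}{\eps^2}\right].
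\]
\end{theorem}

A measurement outcome can be copied to any number of users, so letting $K\to\infty$ gives the main theorem of~\cite{Sve}. Measurements with infinitely many outcomes are covered as well. Our source-side bound is a bound on mutual information, and mutual information is a supremum over finite partitions of the outcomes.

\paragraph{Comparison with upper bounds.}
For $M=1$, handing out copies achieves $O(K\ell/\eps^2)$. The debiased Keyl estimator $\widehat\rho$ is unbiased. By~\cite[Theorem~1.4]{PSW}, with the bound on the expected number of rows recalled in~\cite[Section~1.2.2]{PSTW}, it satisfies
\begin{equation}\label{eq:keyl}
\operatorname{Var}\Tr(O\widehat\rho)\le\frac{2\|O\|_{\op}^2}{T}+\frac{\min\{r,2\sqrt T\}}{T^2}\,\|O\|_F^2 .
\end{equation}
Send a fine rounding of $\widehat\rho$ to everyone, and apply~\eqref{eq:keyl} to the traceless part of $O$. This achieves~\eqref{eq:classical}, and we obtain the following.

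\begin{corollary}[One observable, constant confidence]\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, with $M=1$ and $\delta=1/3$, the optimal number of copies is
\[
\Theta\!\left(\min\left\{\frac K{\eps^2},\ \frac{\sqrt{rF}}{\eps},\ \frac{F^{2/3}}{\eps^{4/3}}\right\}+\frac1{\eps^2}\right).
\]
\end{corollary}

\paragraph{One question for all users.}
The next game is a noiseless version of the planted-sign game of~\cite{Sve}, with the measurement replaced by a broadcast. For $T=1$ and $K=2$ it is the usual security game for Haar-measure encryption of a bit~\cite{MST}.

\begin{definition}[The cloning game]\label{def:game}
Let $d$ be even. A dealer draws a Haar-random $V\in\Gr(d/2,d)$ and a uniform sign $b$, and sets $V_+=V$ and $V_-=V^\perp$. The source applies a broadcast to $\rho_{V_b}^{\otimes T}$. The dealer then reveals $V$ to all $K$ users. Each user measures its own register and outputs a sign. They win if every output equals $b$. The supremum of the winning probability is denoted by $\win(d,T,K)$.
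\end{definition}

A user who holds one copy always answers correctly, so $\win(d,T,T)=1$. Always answering $+$ wins with probability $1/2$.

\begin{theorem}[$T$ copies cannot serve $T+1$ users]\label{thm:clone}
If $d\ge2$ is a power of two and $T\ge1$, then
\[
\win(d,T,T+1)\le\frac12+C\,T^{3/4}\left(\frac{\log d}{d}\right)^{1/24}.
\]
\end{theorem}

\paragraph{Sharp constants.}
One copy of a random $\rho_P$ with $P\in\Gr(R,d)$ carries $\log(d/R)$ nats about $P$. When $R$ is large compared with $T^{3/2}$, broadcasting essentially cannot multiply this information.

\begin{theorem}[Holevo information cannot be multiplied]\label{thm:holevo}
Let $4T^{3/2}\le R\le d$, and let $P\in\Gr(R,d)$ be Haar-random. For every broadcast of $\rho_P^{\otimes T}$,
\[
\sum_{j=1}^KI(P;B_j)\le T\log\frac dR+C\,\frac{T^2+KT^{3/2}}{R}.
\]
\end{theorem}

Consider deciding the sign of $\Tr(O\rho)$, where $\rho$ is any state on $\C^d$, $O$ is any Hermitian unitary, and $\Tr(O\rho)=\pm1$ is promised. Let $p^*(d,T,K)$ be the best worst-case success probability that a broadcast can guarantee to each user.

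\begin{corollary}\label{cor:exact}
\begin{enumerate}[label=(\roman*)]
\item If $d\ge2T^{3/2}$, then
\[
0\le p^*(d,T,K)-\frac12-\frac12\min\Big\{1,\frac TK\Big\}\le\frac{C}{\log(d/T^{3/2})}.
\]
\item For even $d$, $\win(d,T,K)\le\frac12+C\big(\sqrt{T/K}+T^{3/4}/\sqrt d\big)$.
\end{enumerate}
\end{corollary}

By~\eqref{eq:keyl}, both $p^*$ and $\win$ are at least $1-C(1/T+d/T^{3/2})$ for every $K$. So the scale $T\asymp d^{2/3}$ in Corollary~\ref{cor:exact} is the right one.

\section{Related work}\label{sec:related}

\paragraph{Classical shadows.}
Joint measurements for shadows were studied for pure states in~\cite{GPS}, and for mixed states in~\cite{PSW,PSTW,Sve}. We take three ideas from~\cite{Sve}: correlating the state with the query through a hidden Gaussian matrix, hiding a planted query among decoys, and averaging a small subspace over a larger one inside each Schur block. The last is called inclusion absorption there. The posterior moment method of~\cite{Sve} needs a classical outcome, and Proposition~\ref{prop:broadcast} replaces it. Gilboa, Jain and McClean~\cite{GJM} study quantum data as a consumable resource shared among many users.

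\paragraph{Broadcasting and Fisher information.}
Noncommuting states cannot be broadcast exactly~\cite{BCFJS}, and a channel with many outputs looks like a measurement to most of them~\cite{BPH,QR}. The latter results hold for arbitrary inputs and have errors that grow with the input dimension, here $d^T$. Broadcasting of Fisher information was introduced in~\cite{LSWLO}. Trace bounds for the Fisher information of a measurement go back to Gill and Massar~\cite{GM}. Recent versions for joint measurements~\cite{KLMR,NZ} are analogous to the limit $K\to\infty$ of Proposition~\ref{prop:broadcast}.

\paragraph{Uncloneable encryption.}
The primitive was defined by Broadbent and Lord~\cite{BL}. Security for one ciphertext and two users was proved by Bhattacharyya, Broadbent and Culf~\cite{BBC}, and with efficient schemes by Ananth and Sahai~\cite{AS} and by Ragavan~\cite{Rag}. The geometric series~\eqref{eq:series} below is modelled on the resolvent in the two-user arguments of~\cite{AS,Rag}.

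For several copies, Broadbent, Culf and Rochette~\cite{BCR} analyze Haar-measure encryption against attacks that measure the ciphertexts. Poremba, Ragavan and Vaikuntanathan~\cite{PRV} bound the probability that $T+1$ users all recover a long random message from $T$ identical $q$-qubit ciphertexts, for $T=o(q/\log q)$. Bartusek and Goldin~\cite{BG} build further primitives from an assumed multi-copy uncloneable bit. Simultaneous Goldreich--Levin reductions with independent challenges appear in~\cite{KT,AKL}. Ours must handle a common challenge and any number of users.

\section{Proof Strategy and Main Reductions}\label{sec:strategy}

\subsection{Parameter range reduction}

Put $w=\ell/\eps^2$, $N=\lfloor F\rfloor$ and $R=\min\{r,N\}$. The bound $T\ge cw$ holds even for one user who knows the list in advance. The part $\log(1/\delta)/\eps^2$ follows from the Helstrom bound for the two states $\sqrt{1/2\pm2\eps}\,e_1+\sqrt{1/2\mp2\eps}\,e_2$, with $O=e_1e_1^\dagger$. For the other part we quote a result whose proof fixes a single list before the measurement.

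\begin{fact}[{\cite[Proposition~12.2 and its proof]{Sve}}]
Under the assumptions of Theorem~\ref{thm:main}, there is a list of $M$ observables in $\Obs_d(F)$ with the following property. Any measurement that estimates all of them to accuracy $\eps$ with probability $2/3$, for every state of rank at most $r$, uses at least $c\min\{\log(2M),d\min\{r,F\}\}/\eps^2$ copies.
\end{fact}

Let $c_*$ be a small universal constant. If $w>c_*NR$, then $\min\{\sqrt{rFw},(Fw)^{2/3}\}=O(w)$, and Theorem~\ref{thm:main} follows. If $w\le c_*NR$, then
\begin{equation}\label{eq:compare}
NR\ge\sqrt{NRw}\ge c\min\{\sqrt{rFw},(Fw)^{2/3}\},
\end{equation}
so the theorem also follows when $T>c_*NR$. We may therefore assume
\begin{equation}\label{eq:window}
\max\{w,T\}\le c_*NR .
\end{equation}
This makes $N$ as large as we wish, and it implies $\ell\ge\log(2M)$. We work in $\C^N\subseteq\C^d$, where every Hermitian contraction belongs to $\Obs_d(F)$.

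\subsection{The planted source}\label{sec:planted}

Let $H$ be a standard Gaussian vector in the space of Hermitian $N\times N$ matrices with the Frobenius inner product. Put
\[
h=H/\sqrt N,\qquad \Sigma=I+\tfrac12\tanh h .
\]
Given $H$, draw $P\in\Gr(R,N)$ with density proportional to $(\Tr\Sigma\rho_P)^T$ with respect to Haar measure. The unknown state is
\[
\rho=\frac{\Sigma^{1/2}\rho_P\Sigma^{1/2}}{\Tr\Sigma\rho_P}.
\]
It has rank $R$, and $\|\rho\|_{\op}\le3/R$.

Let $\bar\omega$ be the Haar average of $\rho_P^{\otimes T}$. It commutes with every $U^{\otimes T}$, and hence with every matrix of the form $Y^{\otimes T}$. The density of $P$ cancels the normalization of $\rho$, and therefore
\begin{equation}\label{eq:omegaH}
\omega_H:=\E[\rho^{\otimes T}\mid H]=\frac{\bar\omega\,\Sigma^{\otimes T}}{\Tr(\bar\omega\,\Sigma^{\otimes T})}.
\end{equation}

\subsection{The source-side bound}

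Fix a state $\omega$ on $(\C^m)^{\otimes T}$ and a broadcast $\Lambda$. For a Hermitian $L$ on $(\C^m)^{\otimes T}$ define
\[
Q_j(L)=\big\|\Lambda_j(\omega^{1/2}L\omega^{1/2})\big\|^2_{\Lambda_j(\omega)} .
\]
This nonnegative quadratic form is a quantum Fisher information of user $j$. Directly from the definition,
\begin{equation}\label{eq:Qprops}
Q_j(I)=1,\quad Q_j\big(L-\Tr(\omega L)I\big)=Q_j(L)-\Tr(\omega L)^2,\quad Q_j(L)\le Q_j(L')\ \text{ if }0\le L\le L' .
\end{equation}
For an $m\times m$ matrix $Y$, let $G(Y)$ be the sum of its actions on the $T$ tensor factors. Let $\{E_a\}$ be an orthonormal basis of the Hermitian $m\times m$ matrices.

\begin{proposition}[Broadcast inequality]\label{prop:broadcast}
For every $\omega$ and every $\Lambda$,
\[
\sum_{j=1}^K\sum_aQ_j\big(G(E_a)\big)\le T\big(m-1+K\lambda_1(\omega)\big).
\]
\end{proposition}

The term $T(m-1)$ is a budget that the users must divide among themselves. Only the term $T\lambda_1(\omega)$ is available to each of them. Applied to the planted source, this gives the following bound.

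\begin{proposition}[Source-side bound]\label{prop:source}
For every broadcast of the planted source,
\[
\sum_{j=1}^KI(H;B_j)\le T+CK\left(\frac{T^{3/2}}{N}+\frac{T^2}{NR}\right).
\]
\end{proposition}

\subsection{The query-side bound}

\begin{proposition}[Query-side bound]\label{prop:query}
Assume~\eqref{eq:window}, with $c_*$ and $\eps_0$ sufficiently small. In a successful protocol, $I(H;B_j)\ge cw$ for every $j$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

Propositions~\ref{prop:source} and~\ref{prop:query} give
\[
cKw\le T+CK\frac{T^{3/2}}N+CK\frac{T^2}{NR}.
\]
One term on the right is at least a third of the left side. Hence $T\ge c\min\{Kw,(Nw)^{2/3},\sqrt{NRw}\}$. Together with~\eqref{eq:compare} and $T\ge cw$, this proves the theorem. \qed

\subsection{Hiding a block in the cloning game}\label{sec:hidden}

We now turn to Theorem~\ref{thm:clone}, so $K=T+1$. Let $n\ge2$ be a power of two, and from here to the end of the section put $R=d/n$. Assume $R\ge2T$. The \emph{hidden-block experiment} runs as follows.
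\begin{enumerate}[label=(\roman*)]
\item Draw independent Haar-random unit vectors $v_1,\dots,v_R\in\C^d$, with span $P$. The source receives $v_1\otimes\dots\otimes v_T$.
\item Draw a uniform $x\in[n]$. Put $P_x=P$, and complete it to a uniformly random orthogonal decomposition $\bP=(P_1,\dots,P_n)$ of $\C^d$ into $R$-dimensional blocks.
\item Draw $s$ uniformly from the vectors in $\{\pm1\}^n$ with sum zero. Put $V=\bigoplus_{i:s_i=1}P_i$ and $b=s_x$. The users receive $V$.
\end{enumerate}
The variables $\bP,x,s$ are independent, and $(V,b)$ has the same law as in the cloning game.

\begin{lemma}\label{lem:hidden}
The winning probabilities of a strategy in this experiment and in the cloning game differ by at most $2T^2/d$.
\end{lemma}

\begin{proof}
Given $(V,b)$, the average input is supported on $V_b^{\otimes T}$ and is invariant under $U(V_b)$ and $S_T$. So it equals $\sum_\lambda p_\lambda\omega_{\lambda,V_b}$. The weights do not depend on $V$, by unitary invariance. They do not depend on $b$, by the symmetry $s\mapsto-s$. They are therefore the weights of the unconditional input $(I/d)^{\otimes T}$.

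In the cloning game the input is $\sum_\lambda p'_\lambda\omega_{\lambda,V_b}$, and~\eqref{eq:hook} gives
\[
\frac{p'_\lambda}{p_\lambda}=\prod_{\square\in\lambda}\frac{d+2\operatorname{ct}(\square)}{d+\operatorname{ct}(\square)}\ge\Big(1-\frac T{d-T}\Big)^T\ge1-\frac{2T^2}d .
\]
This bounds the total variation distance between $p$ and $p'$.
\end{proof}

The purpose of the experiment is that the state is now independent of $s$, given $\bP$ and $x$.

\subsection{From a common query to a search problem}

For positive definite operators $X_j$ on the registers $B_j$, write
\[
X_*=\Big(\sum_{j=1}^KX_j^{-1}\Big)^{-1}
\]
for their parallel sum. It is large only where all the $X_j$ are large.

\begin{proposition}[Common-query inequality]\label{prop:common}
Let $s$ be any random variable, and let $Y_j(s)$ be Hermitian unitaries on $B_j$. Suppose that $X_j>0$ acts on $B_j$, that $\gamma,a>0$, and that for all $j$
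\[
\E_s\big[Y_j(s)X_jY_j(s)\big]\le(1+\gamma)X_j,\qquad\big(\E_sY_j(s)\big)^2\le aX_j .
\]
Then every unit vector $\phi$, on the registers and any auxiliary system, satisfies
\[
\E_s\Big\langle\phi\Big|\bigotimes_{j=1}^K\frac{I+Y_j(s)}2\Big|\phi\Big\rangle\le\frac12+\frac\gamma4+\frac12\sqrt{aK\langle\phi|X_*|\phi\rangle}.
\]
\end{proposition}

The next proposition says that $T+1$ users cannot all find $x$, even if they are given $\bP$. Put $\kappa=\sqrt{\log d/d}$.

\begin{proposition}[Search bound]\label{prop:search}
In the hidden-block experiment with $K=T+1$, let $\phi$ purify the output of the broadcast. Let $Z_j(\bP,x)\ge0$ act on $B_j$, with $\sum_xZ_j(\bP,x)\le I$ for every $\bP$. Put $X_j=Z_j(\bP,x)+I/n$. Then
\[
\E\langle\phi|X_*|\phi\rangle\le C\big(n^{-1}+T^5n^3\kappa\big).
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:clone}}

We may assume that $T^9\kappa$ is below a small constant, since otherwise the claimed bound exceeds one. Let $n$ be the largest power of two not exceeding $(T^5\kappa)^{-1/4}$. Then $n\ge2T$ and $n\le d^{1/8}$, so $R\ge2T$. Put $\gamma=(T/n)^{1/3}\le1$.

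After appending one qubit to each register, we may describe the measurement of user $j$ by a Hermitian unitary. For fixed $\bP$, denote it by $Y_j(s)$. Define
\[
\Theta_{j,x}=\E_s[s_xY_j(s)],\qquad \mathcal T_j(X)=\E_s[Y_j(s)XY_j(s)].
\]
The matrix $(\E s_xs_{x'})_{x,x'}$ has norm $n/(n-1)\le2$. Bessel's inequality for the vector-valued functions $s\mapsto Y_j(s)\xi$ therefore gives $\sum_x\Theta_{j,x}^2\le2I$. Put
\begin{equation}\label{eq:series}
Z_j(\bP,x)=\frac{\gamma}{2(1+\gamma)}\sum_{k\ge0}(1+\gamma)^{-k}\,\mathcal T_j^k\big(\Theta_{j,x}^2\big).
\end{equation}
The map $\mathcal T_j$ is positive, unital and independent of $x$, so $\sum_xZ_j(\bP,x)\le I$. For $X_j=Z_j(\bP,x)+I/n$ we have
\[
\mathcal T_j(X_j)\le(1+\gamma)X_j,\qquad\Theta_{j,x}^2\le(4/\gamma)X_j .
\]
Condition on $v_1,\dots,v_R$, $\bP$ and $x$, and apply Proposition~\ref{prop:common} to the unitaries $s_xY_j(s)$. Its left side is the conditional winning probability. Now average, using Jensen's inequality, Proposition~\ref{prop:search} and Lemma~\ref{lem:hidden}. Since $T^5n^3\kappa\le1/n$, we get
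\[
\win(d,T,T+1)\le\frac12+\frac\gamma4+C\sqrt{\frac{T}{\gamma n}}+\frac{2T^2}d\le\frac12+C\Big(\frac Tn\Big)^{1/3}\le\frac12+CT^{3/4}\kappa^{1/12}. \qed
\]

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} is tight for one observable at constant confidence. For general $\ell$, we have not addressed the factor $\ell^{1/3}$ that~\cite{Sve} leaves between the classical upper and lower bounds. For $M>1$, matching the branch $K\ell/\eps^2$ is a question about shadow tomography, and we make no claim about it.

The exponent $1/24$ in Theorem~\ref{thm:clone} has not been optimized. The theorem is nontrivial up to $T\approx d^{1/18}$, while the measuring attack needs $T\approx d^{2/3}$. Corollary~\ref{cor:exact}(ii) reaches the latter scale only when $K\gg T$. The proof also uses a fully Haar-random key and independent mixed ciphertexts. It does not give an efficient scheme, and it does not treat identical pure ciphertexts.

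\section{AI use disclosure}

This manuscript, including its proofs, was written by Claude, an AI model made by Anthropic. It has not been checked by a human referee.

\section{The broadcast inequality}\label{sec:broadcast}

\begin{proof}[Proof of Proposition~\ref{prop:broadcast}]
\emph{Reduction to a cloner.}
Put $\sigma_j=\Lambda_j(\omega)$. The Petz map~\cite{Petz}
\[
\mathcal R_j(Y)=\omega^{1/2}\Lambda_j^\dagger\big(\sigma_j^{-1/2}Y\sigma_j^{-1/2}\big)\omega^{1/2}
\]
is a channel from the support of $\sigma_j$ to a register $A_j$ of $T$ qudits, and $\mathcal R_j(\sigma_j)=\omega$.

Purify $\omega$ by $(I\otimes\omega^{1/2})\sum_i|i\rangle|i\rangle$, with a reference $A_0$ of $T$ qudits as the first factor. Apply $\Lambda$ to the second factor, and then apply $\mathcal R_1\otimes\dots\otimes\mathcal R_K$. Call the resulting state on $A_0A_1\cdots A_K$ by $\Xi$. Its marginal on each $A_j$ with $j\ge1$ is $\omega$.

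Inserting $L^{\mathsf T}$ on the reference and tracing it out replaces $\omega$ by $\omega^{1/2}L\omega^{1/2}$. Hence
\[
\Tr\big[\Xi\,(L^{\mathsf T})_{A_0}\otimes L_{A_j}\big]=\Tr\big[L\,\mathcal R_j\Lambda_j(\omega^{1/2}L\omega^{1/2})\big]=Q_j(L).
\]
Let $e_{kl}$ be the matrix units, and let $\mathsf e_{kl}$ be the sum of the actions of $e_{kl}$ on all $KT$ qudits of $A_1\cdots A_K$. Since $\sum_aE_a^{\mathsf T}\otimes E_a=\sum_{k,l}e_{kl}\otimes e_{kl}$, we obtain
\begin{equation}\label{eq:cloner}
\sum_{j,a}Q_j(G(E_a))=\sum_{t=1}^T\Tr(\Xi\,\Omega_t),\qquad\Omega_t=\sum_{k,l}e_{kl}^{(t)}\otimes\mathsf e_{kl}.
\end{equation}
Here $e_{kl}^{(t)}$ acts on the $t$-th reference qudit.

\emph{The spectrum of $\Omega_t$.}
Restrict $A_1\cdots A_K$ to an irreducible $U(m)$-module of highest weight $\mu$. On it, the Casimir $\sum_{k,l}\mathsf e_{kl}\mathsf e_{lk}$ equals $\mathcal C(\mu)=\sum_i\mu_i(\mu_i+m+1-2i)$. Let the reference qudit carry the dual representation $e_{kl}\mapsto-e_{lk}$. The Casimir of the tensor product is then $\mathcal C(\mu)+m-2\Omega_t$.

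The irreducible components of this product have highest weights $\mu^{(i)}$, obtained by lowering $\mu_i$ by one. So every eigenvalue of $\Omega_t$ has the form
\[
\tfrac12\big(\mathcal C(\mu)-\mathcal C(\mu^{(i)})+m\big)=\mu_i+m-i\le\mu_1+m-1 .
\]

On the subspace where each $A_j$ has Schur label $\lambda^{(j)}$, we have $\mathsf e_{11}\le\sum_j\lambda^{(j)}_1$. Every $\mu$ that occurs there thus has $\mu_1\le\sum_j\lambda_1^{(j)}$. These subspaces are invariant under $\Omega_t$, so
\[
\Omega_t\le(m-1)I+\sum_{j=1}^K\sum_\lambda\lambda_1(\Pi_\lambda)_{A_j}.
\]
Each $A_j$ is in the state $\omega$. Hence $\Tr(\Xi\,\Omega_t)\le m-1+K\lambda_1(\omega)$, and~\eqref{eq:cloner} completes the proof.
\end{proof}

\section{The source-side bounds}\label{sec:source}

\subsection{The planted source}

We need a logarithmic Sobolev inequality with quantum side information. Inequalities of this type appear in~\cite{GJL}, and the form we use has a short proof.

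\begin{lemma}\label{lem:lsi}
Let $H$ be a standard Gaussian vector. Let $H\mapsto\sigma_H$ be a continuously differentiable family of states on $B$, with bounded derivative. Suppose that the states have a common support and that their nonzero eigenvalues are bounded away from zero. Then
\[
I(H;B)\le\E\sum_a\|\partial_a\sigma_H\|^2_{\sigma_H}.
\]
\end{lemma}

\begin{proof}
Write $H=k^{-1/2}(H_1+\dots+H_k)$ with independent standard Gaussians $H_i$. The chain rule, independence and data processing give
\[
I(H;B)=\sum_iI(H_i;B\mid H_{<i})\le\sum_iI(H_i;B\mid H_{-i}).
\]
Put $H'=H-k^{-1/2}H_k$. By symmetry and~\eqref{eq:chi2}, the right side is at most
\[
k\,\E\,D(\sigma_H\|\sigma_{H'})\le k\,\E\|\sigma_H-\sigma_{H'}\|^2_{\sigma_{H'}} .
\]
Let $k\to\infty$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
By~\eqref{eq:omegaH}, $3^{-T}\bar\omega\le\omega_H\le3^T\bar\omega$. So the families $\Lambda_j(\omega_H)$ satisfy the assumptions of Lemma~\ref{lem:lsi}. Differentiating~\eqref{eq:omegaH} in the direction $E_a$ gives
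\[
\partial_a\omega_H=\omega_H^{1/2}\big(G(Y_a)-\Tr(\omega_HG(Y_a))I\big)\omega_H^{1/2},\qquad Y_a=\Sigma^{-1/2}(\partial_a\Sigma)\Sigma^{-1/2}.
\]
A $1$-Lipschitz real function is $1$-Lipschitz on Hermitian matrices in Frobenius norm, and $\Sigma\ge I/2$. The linear map $E_a\mapsto Y_a$ therefore has norm at most $N^{-1/2}$.

Take $\omega=\omega_H$ in the definition of $Q_j$. By~\eqref{eq:Qprops} and Proposition~\ref{prop:broadcast},
\[
\sum_{j,a}\|\partial_a\Lambda_j(\omega_H)\|^2_{\Lambda_j(\omega_H)}\le\sum_{j,a}Q_j(G(Y_a))\le\frac1N\sum_{j,a}Q_j(G(E_a))\le T+\frac{KT\lambda_1(\omega_H)}N .
\]
The state $\omega_H$ is a mixture of states $\rho^{\otimes T}$ with $\|\rho\|_{\op}\le3/R$. So~\eqref{eq:row} gives $\lambda_1(\omega_H)\le C(\sqrt T+T/R)$, and Lemma~\ref{lem:lsi} finishes the proof.
\end{proof}

\subsection{Flat states}

\begin{proof}[Proof of Theorem~\ref{thm:holevo}]
We have $\rho_P^{\otimes T}=\sum_\lambda p_\lambda\omega_{\lambda,P}$, with weights that do not depend on $P$. Revealing $\lambda$ to the users can only increase their information, so fix $\lambda$.

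Generate $P$ by a random flag $\C^d=V_d\supset V_{d-1}\supset\dots\supset V_R=P$. Here $V_{m-1}$ is the orthogonal complement in $V_m$ of a Haar-random unit vector $u\in V_m$. By Schur's lemma, $\E[\omega_{\lambda,V_{m-1}}\mid V_m]=\omega_{\lambda,V_m}$. The entropies telescope, and
\begin{equation}\label{eq:flag}
I(P;B_j\mid\lambda)=\sum_{m=R+1}^d\E\,D\big(\Lambda_j(\omega_{\lambda,V_{m-1}})\,\big\|\,\Lambda_j(\omega_{\lambda,V_m})\big).
\end{equation}

Fix $V_m$, and put $\omega=\omega_{\lambda,V_m}$ and $y=T/m\le1/4$. On $V_m^{\otimes T}$ let $L_u=I-(I-uu^\dagger)^{\otimes T}$, so that $0\le L_u\le G(uu^\dagger)$. Then
\[
\omega_{\lambda,V_{m-1}}=q^{-1}\omega^{1/2}(I-L_u)\omega^{1/2},\qquad q=1-\Tr(\omega L_u)=\prod_{\square\in\lambda}\Big(1-\frac1{m+\operatorname{ct}(\square)}\Big),
\]
where the product formula follows from~\eqref{eq:hook}. It gives $1-\frac y{1-y}\le q\le e^{-y/(1+y)}$. Consequently $q^{-2}\le1+5y$ and $(1-q)^2\ge y^2-3y^3$.

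By~\eqref{eq:chi2} and~\eqref{eq:Qprops}, the divergence in~\eqref{eq:flag} is at most
\[
q^{-2}\big(Q_j(L_u)-(1-q)^2\big)\le(1+5y)\big(Q_j(G(uu^\dagger))-y^2+3y^3\big).
\]
The second moment of a Haar vector is $\E[uu^\dagger\otimes uu^\dagger]=\big(I\otimes I+\sum_aE_a\otimes E_a\big)/(m(m+1))$. Since $G(I)=TI$,
\[
\E_uQ_j(G(uu^\dagger))\le y^2+m^{-2}\sum_aQ_j(G(E_a)).
\]
Sum over $j$ and apply Proposition~\ref{prop:broadcast}. Step $m$ then contributes at most
\[
\Big(1+\frac{5T}m\Big)\Big(\frac Tm+\frac{KT\lambda_1}{m^2}+\frac{3KT^3}{m^3}\Big).
\]
Summing over $m$ gives
\[
\sum_jI(P;B_j\mid\lambda)\le T\log\frac dR+C\Big(\frac{T^2}R+\frac{KT\lambda_1}R+\frac{KT^3}{R^2}\Big).
\]
Finally, $\E\lambda_1\le C\sqrt T$ by~\eqref{eq:row}, and $T^3/R^2\le T^{3/2}/R$.
\end{proof}

\section{The query-side bounds}\label{sec:query}

\subsection{Accuracy requires information}

\begin{proof}[Proof of Proposition~\ref{prop:query}]
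\emph{The state is correlated with $H$.}
Since $N$ is large, with probability at least $0.995$ we have $\|h\|_{\op}\le3$, $\Tr h^2\ge N/2$ and $|\Tr h|\le\sqrt N$. On $[-3,3]$ we have $z\tanh z\ge0.33z^2$. On this event, therefore, $N^{-1}\Tr(h\Sigma)\ge0.07$ and $\|h\Sigma\|_{\op}\le5$.

For a fixed projector $\Pi$ of rank $R$, the function $U\mapsto R^{-1}\Tr(h\Sigma\,U\Pi U^\dagger)$ is then $10/\sqrt R$-Lipschitz. By concentration on $U(N)$~\cite[Corollary~17]{MM}, a Haar-random $P$ has $\Tr(h\Sigma\rho_P)<0.06$ with probability at most $2e^{-cNR}$. The actual density of $P$ is at most $3^T$, and $T\le c_*NR$. So for small $c_*$, with probability at least $0.99$,
\begin{equation}\label{eq:signal}
\Tr(h\rho)=\frac{\Tr(h\Sigma\rho_P)}{\Tr(\Sigma\rho_P)}\ge\frac1{25}.
\end{equation}

\emph{A noisy query.}
Let $k=\lfloor(375\eps)^{-2}\rfloor$. Write $H=k^{-1/2}(H_1+\dots+H_k)$ with independent standard Gaussians, and put $W=H_1$. By independence and the chain rule,
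\begin{equation}\label{eq:sdpi}
I(H;B_j)\ge\sum_iI(H_i;B_j)=k\,I(W;B_j).
\end{equation}
Define $O_W=W/(3\sqrt N)$ if $\|W\|_{\op}\le3\sqrt N$, and $O_W=0$ otherwise.

We have $W=k^{-1/2}H+\sqrt{1-1/k}\,W'$, where $W'$ is standard Gaussian and independent of $(H,\rho)$. Given $\rho$, the variable $\Tr(W'\rho)/(3\sqrt N)$ is centered Gaussian with variance at most $1/(3NR)$. It exceeds $\eps$ with probability at most $\zeta:=e^{-3NR\eps^2/2}$. Since $NR\eps^2\ge\ell/c_*$, we may assume that $M\zeta\le\delta/200$.

On the event~\eqref{eq:signal}, the first part of $W$ contributes at least $1/(75\sqrt k)\ge5\eps$ to $\Tr(W\rho)/(3\sqrt N)$. Thus $\Tr(O_W\rho)\ge4\eps$ with probability at least $0.985$. For a standard Gaussian $W''$ independent of $\rho$, in contrast, $\Pr[\Tr(O_{W''}\rho)>\eps]\le\zeta$.

\emph{A test of independence.}
Given $W$ and $B_j$, put $O_W$ at a uniformly random position in a list with $M-1$ independent decoys $O_{W''}$. Run the measurement of user $j$. Accept if the estimate at that position is the only one that is at least $3\eps$.

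Under the true joint law, the test accepts with probability $p_1\ge0.98(1-\delta)\ge0.65$. Under the product of the marginals, the $M$ positions are exchangeable, and some estimate reaches $3\eps$ with probability at most $\delta+M\zeta$. The test then accepts with probability $p_0\le1.01\delta/M\le0.34$.

By data processing, $I(W;B_j)$ is at least the binary divergence between $p_1$ and $p_0$. This divergence is at least $0.65\log(1/p_0)-\log2$. By Pinsker's inequality it is also at least $2(0.31)^2$. So it is at least $c\log(1/p_0)\ge c\ell$, and~\eqref{eq:sdpi} completes the proof.
\end{proof}

\subsection{Questions with a certain answer}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
(i) For the lower bound, give one copy each to a uniformly random set of $\min\{T,K\}$ users, and let the others toss a coin.

For the upper bound we may assume $K>T$ and $d\ge100T^{3/2}$. Put $R=\lceil4T^{3/2}\rceil$ and $n=\lfloor d/R\rfloor$, and work in $\C^{nR}$. Draw a uniformly random orthogonal decomposition $\bP$ into $n$ blocks of dimension $R$, a uniform $x\in[n]$, and a uniform $s\in\{\pm1\}^n$. Use the state $\rho_{P_x}$ and the query $\sum_is_i\Pi_{P_i}$, extended by the identity.

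Fix a user $j$, whose measurement has expectation operator $Y(\bP,s)$, and put $\Theta_x=\E_s[s_xY(\bP,s)]$. By Bessel's inequality $\sum_x\Theta_x^2\le I$, so $\E\Theta_x^2\le I/n$. With $\sigma_P=\Lambda_j(\rho_P^{\otimes T})$, the bias of the user is $\beta_j=\E\Tr(\sigma_{P_x}\Theta_x)$.

We claim that $n^\theta\le e(1+n\theta^2)$ for $\theta\in[-1,1]$. This is clear for $\theta\le1/\log n$. On $[1/\log n,1]$, the function $\theta\log n-2\log\theta$ is convex and is at most $1+\log n$ at both ends, which proves the claim.

Now apply $D(\sigma\|\tau)\ge\Tr(\sigma X)-\log\Tr(\tau e^X)$ with $X=\Theta_x\log n$ and $\tau=\E\sigma_P$. Jensen's inequality and the claim give
\[
I(P_x;B_j)\ge\beta_j\log n-\log(2e).
\]
Theorem~\ref{thm:holevo} gives $\sum_jI(P_x;B_j)\le T\log n+CK$. Hence $\min_j\beta_j\le T/K+C/\log n$, as required.

(ii) We may assume $8T^{3/2}\le d$. If user $j$ is right with probability $p_j$, then Pinsker's inequality gives $I(V_b;B_j)\ge I(b;B_j\mid V)\ge2(p_j-\frac12)^2$. Apply Theorem~\ref{thm:holevo} with $R=d/2$, and note that the winning probability is at most $\min_jp_j$.
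\end{proof}

\section{The common-query inequality}\label{sec:common}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
The operators $X_j$ commute, because they act on different registers. Put $h_j=X_j^{-1}X_*$. These are commuting positive operators with
\[
\sum_jh_j=I,\qquad\sum_jh_jX_jh_j=X_* .
\]
The winning projector $\mathsf M=\bigotimes_j\frac{I+Y_j}2$ satisfies $\mathsf M=\mathsf M\frac{I+Y_j}2$ for every $j$. Hence
\[
\mathsf M\phi=\mathsf M\sum_j\frac{I+Y_j}{2}h_j\phi,
\]
and so
\begin{equation}\label{eq:expand}
\E_s\|\mathsf M\phi\|^2\le\frac14+\frac12\sum_j\big\|(\E_sY_j)h_j\phi\big\|+\frac14\E_s\Big\|\sum_jY_jh_j\phi\Big\|^2 .
\end{equation}
By the second hypothesis and Cauchy--Schwarz, the middle sum is at most
\[
\sum_j\sqrt{a\langle\phi|h_jX_jh_j|\phi\rangle}\le\sqrt{aK\langle\phi|X_*|\phi\rangle}.
\]

For the last term, fix $i\ne j$ and put $\xi=X_i^{-1/2}X_j^{-1/2}X_*\phi$. Then
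\[
h_i\phi=X_i^{-1/2}X_j^{1/2}\xi,\qquad h_j\phi=X_j^{-1/2}X_i^{1/2}\xi,\qquad\|\xi\|^2=\langle\phi|h_ih_j|\phi\rangle .
\]
Move $X_j^{1/2}$ to the right side of the inner product, and $X_i^{1/2}$ to the left. This gives
\[
\langle Y_ih_i\phi,\,Y_jh_j\phi\rangle=\big\langle X_i^{1/2}Y_iX_i^{-1/2}\xi,\ X_j^{1/2}Y_jX_j^{-1/2}\xi\big\rangle .
\]
By the first hypothesis, each vector on the right has expected squared norm at most $(1+\gamma)\|\xi\|^2$. Therefore
\[
\E_s|\langle Y_ih_i\phi,Y_jh_j\phi\rangle|\le(1+\gamma)\langle\phi|h_ih_j|\phi\rangle .
\]
This also holds for $i=j$, since $Y_i$ is unitary. Summing over $i$ and $j$ bounds the last expectation in~\eqref{eq:expand} by $1+\gamma$.
\end{proof}

\section{The search bound}\label{sec:search}

\subsection{Two users cannot recognize the same copy}

The next lemma is a no-cloning statement for tests that rarely accept by accident. Its proof is an overlap argument in the spirit of~\cite{TFKW}.

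\begin{lemma}\label{lem:rare}
Let $\Phi$ be a channel from $\C^d$ to $B\otimes B'$, and let $v$ be a Haar-random unit vector. Let $0\le L(v)\le I$ act on $B$ and $0\le L'(v)\le I$ act on $B'$, with $\E L(v)\le\eta I$ and $\E L'(v)\le\eta I$. Then
\[
\E\Tr\big[\Phi(vv^\dagger)\,L(v)\otimes L'(v)\big]\le\eta\sqrt{6d\log d}+d^{-2}.
\]
\end{lemma}

\begin{proof}
Put $a_v=L(v)^{1/2}$ and $a'_v=L'(v)^{1/2}$. The left side is the expectation of $d\,\E[\bar v\bar v^\dagger\otimes a_v^2\otimes a_v'^2]$ in the Choi state of $\Phi$. Since $\|AA^\dagger\|_{\op}=\|A^\dagger A\|_{\op}$, the norm of this operator is the supremum of
\[
d\,\big\|\E_v[\bar v\otimes a_va'_v\xi_v]\big\|^2=d\,\E_{v,u}\,\langle\bar v,\bar u\rangle\,\langle a_ua_v\xi_v,\ a'_va'_u\xi_u\rangle
\]
over families of vectors with $\E\|\xi_v\|^2=1$. Here $u$ is an independent Haar vector, and we used that $a$ and $a'$ act on different registers.

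Averaging first over $u$ gives $\E\|a_ua_v\xi_v\|^2\le\eta$. Likewise $\E\|a'_va'_u\xi_u\|^2\le\eta$. Put $\tau^2=3\log d/(d-1)$. The pairs with $|\langle v,u\rangle|\le\tau$ contribute at most $d\tau\eta\le\eta\sqrt{6d\log d}$.

For each $v$, the remaining $u$ have measure at most $e^{-(d-1)\tau^2}=d^{-3}$. Since $2\|\xi_v\|\|\xi_u\|\le\|\xi_v\|^2+\|\xi_u\|^2$, the remaining pairs contribute at most $d^{-2}$.
\end{proof}

\subsection{A pigeonhole argument}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
The vector $\phi$ depends only on $\mathbf v=(v_1,\dots,v_T)$.

\emph{Step 1: a martingale for each user.}
We have $0\le Z_j\le I$. Since $x$ is uniform and independent of $\bP$, we also have $\E Z_j\le I/n$. Define
\[
\Delta_{j,t}=\E[Z_j\mid v_{\le t}]-\E[Z_j\mid v_{<t}],\qquad S_j=\sum_{t=1}^T\Delta_{j,t}^2 .
\]
We have $(\sum_t\Delta_{j,t})^2\le TS_j$, and the square root is operator monotone. Hence
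\begin{equation}\label{eq:Xbar}
\bar X_j:=\E[X_j\mid\mathbf v]\le\frac2nI+\sqrt{TS_j},\qquad\text{and also}\qquad\bar X_j\le2I .
\end{equation}

The operator $f=\E[Z_j\mid v_1,\dots,v_R]$ is a symmetric function of the $R$ independent vectors. Fix $v_{<t}$ and a vector $\xi$, and regard $\Delta_{j,t}$ as a function of its last argument. The $R-t+1$ functions $\Delta_{j,t}(v_k)\xi$, for $k=t,\dots,R$, are the orthogonal projections of $f\xi$ onto the mean-zero functions of the single variable $v_k$. They are mutually orthogonal and have equal norms. Bessel's inequality and $R\ge2T$ give
\begin{equation}\label{eq:bessel}
\E_{v_t}\Delta_{j,t}^2\le\frac{1}{R-t+1}I\le\frac{2n}dI .
\end{equation}

\emph{Step 2: each user claims a copy.}
Let $\theta=(nT)^{-2}$, and define
\[
J_{j,t}=\Big(\theta I+\sum_{t'\le t}\Delta_{j,t'}^2\Big)^{-1},\qquad L_{j,t}=\theta\,(J_{j,t-1}-J_{j,t}).
\]
The operators $L_{j,t}$ are positive, act on $B_j$, and telescope:
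\[
\sum_{t=1}^TL_{j,t}=\frac{S_j}{S_j+\theta}\le I .
\]
For $A>0$ and $D\ge0$ we have $A^{-1}-(A+D)^{-1}\le A^{-1}DA^{-1}$. Hence $L_{j,t}\le\theta J_{j,t-1}\Delta_{j,t}^2J_{j,t-1}$. The operator $J_{j,t-1}$ does not depend on $v_t$ and has norm at most $1/\theta$. So~\eqref{eq:bessel} gives
\[
\E_{v_t}L_{j,t}\le\frac{2n}{d\theta}I .
\]
Fix all the $v_{t'}$ with $t'\ne t$, and apply Lemma~\ref{lem:rare} to the resulting channel from the $t$-th copy to $B_iB_j$. For $i\ne j$ this gives
\begin{equation}\label{eq:collision}
\E\langle\phi|L_{i,t}L_{j,t}|\phi\rangle\le Cn^3T^2\kappa .
\end{equation}

\emph{Step 3: two claims must collide.}
Since $K=T+1$, every tuple in $[T]^K$ has two equal entries. Therefore
\[
\bigotimes_{j=1}^K\frac{S_j}{S_j+\theta}=\sum_{t_1,\dots,t_K}\bigotimes_{j=1}^KL_{j,t_j}\le\sum_{t=1}^T\sum_{i<j}L_{i,t}L_{j,t}.
\]
The operators $S_j$ commute. Let $\Gamma_j$ be their joint spectral projector on the event that $j$ is the first index with $S_j\le2K\theta$. Let $\Gamma_0=I-\sum_{j\ge1}\Gamma_j$. On the range of $\Gamma_0$, the left side above is at least $(1-\frac1{2K})^K\ge\frac12$. With~\eqref{eq:collision}, this gives
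\begin{equation}\label{eq:allheavy}
\E\|\Gamma_0\phi\|^2\le CT^5n^3\kappa .
\end{equation}

\emph{Step 4: the parallel sum.}
For any decomposition $\phi=\sum_j\phi_j$, Cauchy--Schwarz gives
\[
\langle\phi|X_*|\phi\rangle=\sum_j\big\langle X_j^{1/2}\phi_j,\,X_j^{-1/2}X_*\phi\big\rangle\le\Big(\sum_j\langle\phi_j|X_j|\phi_j\rangle\Big)^{1/2}\langle\phi|X_*|\phi\rangle^{1/2}.
\]
Thus $\langle\phi|X_*|\phi\rangle\le\sum_j\langle\phi_j|X_j|\phi_j\rangle$. Choose $\phi_1=(\Gamma_0+\Gamma_1)\phi$, and $\phi_j=\Gamma_j\phi$ for $j\ge2$. These vectors depend only on $\mathbf v$. By~\eqref{eq:Xbar},
\[
\E\big[\langle\phi|X_*|\phi\rangle\,\big|\,\mathbf v\big]\le2\sum_{j\ge1}\langle\Gamma_j\phi|\bar X_j|\Gamma_j\phi\rangle+4\|\Gamma_0\phi\|^2\le2\Big(\frac2n+\sqrt{2KT\theta}\Big)+4\|\Gamma_0\phi\|^2 .
\]
Since $\sqrt{2KT\theta}\le2/n$, averaging over $\mathbf v$ and using~\eqref{eq:allheavy} proves the proposition.
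\end{proof}

\appendix
\section{The first row of the Schur label}\label{app:row}

We prove~\eqref{eq:row}. Put $p=\|\rho\|_{\op}$. Under $\rho^{\otimes T}$, the row $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of $T$ independent letters drawn from the spectrum of $\rho$~\cite{OW}. Any fixed $k$ letters are weakly increasing with probability
\[
\frac1{k!}\sum_{\pi\in S_k}\ \prod_{\text{cycles }\tau\text{ of }\pi}\Tr\rho^{|\tau|}\le\frac1{k!}\prod_{i=0}^{k-1}(1+ip),
\]
because $\Tr\rho^l\le p^{l-1}$. A union bound gives $\Pr[\lambda_1\ge k]\le\big(e^2T(1+kp)/k^2\big)^k$. This is at most $2^{-k}$ once $k\ge\max\{2e\sqrt T,4e^2pT\}$. Summing over $k$ proves~\eqref{eq:row}.

\end{document}
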